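\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\fnl}{f_{\rm NL}}
\newcommand{\phih}{\widehat{\phi}}
\newcommand{\ML}{\widehat{\phi}^{\rm\,ML}}
\newcommand{\LS}{\widehat{\phi}^{\rm\,LS}}
\newcommand{\Ex}{{\rm E}}
\newcommand{\mse}{{\rm MSE}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\Fc}{{\cal F}}
\newcommand{\Pc}{{\cal P}}
\newcommand{\Dc}{{\cal D}}
\newcommand{\Tc}{{\cal T}}
\newcommand{\Xc}{{\cal X}}
\newcommand{\Rc}{{\cal R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\em Proof:} }
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{result}{Result}

\begin{document}
\title{Statistical and computational limits on the estimation of $\fnl$ from correlated pixels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the exact, noise-free local model of CMB non-Gaussianity, Tenorio's maximum likelihood estimate of
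$\fnl$ uses only the most extreme of the $n$ pixels. We ask how much can be gained by also using a
known covariance matrix. Let $\sigma\fnl$ range over a fixed closed subinterval of $(0,1/2)$. For
independent pixels the mean square error (MSE) of that estimate has order $n^{-4}$. We show that for
every correlation matrix with smallest eigenvalue $\lambda>0$, every estimator has average MSE of
order at least $\min(n^{-4},\lambda n^{-2})$. For each $\lambda$ some matrix attains this order, up
to an exponentially small term. The gain can, however, be out of computational reach. For every $k$
we construct random correlation matrices, with polynomially bounded condition number, for which an
exhaustive search has MSE below $n^{-k}$ with probability tending to one. Yet if learning with errors
with polynomial modulus is hard, any given polynomial-time estimator fails, with probability tending
to one, to improve on the extreme pixel by more than a constant factor. Detection of a small $\fnl$
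has no such gap: for every nonsingular correlation matrix, the bispectrum test reaches the optimal
threshold up to an absolute constant.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Limits on the estimation of $\fnl$}{Limits on the estimation of $\fnl$}

\section{Introduction}
The local model of primordial non-Gaussianity describes a map with $n$ pixels by
\[
Y_i=U_i+\fnl\,(U_i^2-\sigma^2),
\]
where $U$ is a centered Gaussian vector whose covariance matrix $\Sigma$ has constant diagonal
$\sigma^2$. We take the model to be exact and free of instrumental noise, and $\Sigma$ to be known
and nonsingular. Rescale so that $\sigma=1$ and write $\phi$ for $\sigma\fnl$. Then $Y=f_\phi(U)$,
where $f_\phi(u)=u+\phi(u^2-1)$ acts on each coordinate. For $\phi\neq0$,
\[
f_\phi(u)=\phi\,(u+a_\phi)^2-\ell_\phi,\qquad a_\phi=\frac1{2\phi},\qquad \ell_\phi=\phi+\frac1{4\phi}.
\]

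Babich \cite{babich} and Creminelli et al.\ \cite{csz} expanded the likelihood in $\phi$ and compared
bispectrum estimators with the Cram\'er--Rao (CR) bound. Tenorio \cite{ten} pointed out that the
conditions for that bound fail, because the support of $Y$ depends on $\phi$. He wrote the exact
likelihood as a sum over the $2^n$ preimages of $Y$, and obtained from its singularities a maximum
likelihood (ML) estimate that needs neither this sum nor the correlations. His simulations with
independent pixels showed a mean square error (MSE) decreasing as $n^{-4}$, and he left open the
effect of the covariance structure. Verde et al.\ \cite{verde} also derived the exact density, and
then kept one preimage, as is appropriate for small $\phi$. For independent observations, the rate
$n^{-4}$ is the one given by the classical theory of densities with singularities
\cite[Ch.~VI]{ih}. That theory does not say what can be gained from correlations, or at what
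computational cost. These are our two questions.

Except in Section \ref{sec:small}, $\phi$ lies in a fixed closed interval $\Theta\subset(0,1/2)$ with
distinct rational endpoints. (Negative values follow by changing the sign of $Y$.) The
{\it average MSE} is taken over $\phi$ uniform on $\Theta$. Positive constants $c,C$ depend only on
$\Theta$ and may change from line to line. We write $\Pc_\phi$ for the law of $Y$, $\TV$ for total
variation distance, $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. The
following calculation is our benchmark.\medskip

\noindent{\bf Example.} Let $Y_{(1)}$ be the smallest pixel. Restricted to $\Theta$, the estimate of
\cite{ten} is
\[
\ML=\max\{\psi\in\Theta:\ Y_{(1)}\geq-\ell_\psi\}.
\]
Since $d\ell_\psi/d\psi\leq-c$ on $\Theta$, we have
$0\leq c(\ML-\phi)\leq Y_{(1)}+\ell_\phi=\phi\min_i(U_i+a_\phi)^2$. The error is also less than one,
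so
\begin{equation}\label{eq:ml}
\mse(\ML)\leq C\int_0^1x^3\,\Pr\Big(\min_i|U_i+a_\phi|>x\Big)\,dx .
\end{equation}
If some $\lfloor n/2\rfloor\geq1$ of the pixels are independent, the probability is at most
$e^{-cnx}$, and the MSE is at most $Cn^{-4}$.\medskip

We prove the following.

(i) If $\lambda$ is the smallest eigenvalue of $\Sigma$, the average MSE of any estimator is at least
$c\,r_n(\lambda)^2$, where
\[
r_n(\lambda)=\min\big(n^{-2},\,\sqrt\lambda/n\big).
\]
Unless $\lambda$ is exponentially small, no better bound in terms of $n$ and $\lambda$ is possible
(Results \ref{res:toy} and \ref{res:lower}). Thus the rate $n^{-4}$ can be beaten, but only when
$\lambda\ll n^{-2}$.

(ii) For certain random matrices of polynomial condition number, it can be beaten by any prescribed
power of $n$. But under a standard hypothesis of lattice cryptography, the hardness of
{\it learning with errors} (LWE), $\ML$ is optimal for these matrices among polynomial-time
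estimators, up to a constant (Result \ref{res:main}).

(iii) For every $\Sigma$, the formal Fisher information at $\phi=0$ gives the correct detection
threshold, up to absolute constants, and it is smallest for independent pixels (Result
\ref{res:small}).

Only the computational half of (ii) is conditional. Its proof adapts the {\it lossy mode} method of
lattice cryptography \cite{gkpv,akpw}, and uses Gaussian vectors with a negative spike to plant a
vector near a random subspace, as in \cite{bkw}. Lattice assumptions have been applied to other
Gaussian problems in \cite{brst,vv}; the closest is \cite{vv}, on finding a sign vector near the
kernel of a Gaussian matrix. Here the unknown is a single number, so it is not enough to show that
the correct preimage of $Y$ is hard to find. Nor can we compare with independent pixels, since the
correlations show in the second moments of $Y$. We show instead that a polynomial-time algorithm
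cannot tell $\Sigma$ from a better conditioned matrix, to which (i) applies.

Section \ref{sec:toy} treats pixels that are correlated in pairs. Section \ref{sec:gen} contains the
general lower bound, the hard matrices and the case of small $\phi$. The reduction from LWE is in the
Appendix.

\section{The toy case}\label{sec:toy}
The error of $\ML$ comes from not knowing how far the lowest pixel is from the vertex of the
parabola. A strongly correlated pixel far from the vertex can measure that distance. Take
$\lfloor n/2\rfloor$ independent pairs $(U_j,U_j^*)$ with
\[
U_j^*=-(1-\lambda)\,U_j+\sqrt{2\lambda-\lambda^2}\;\xi_j,
\]
where $U_j,\xi_j$ are independent $N(0,1)$. Add one independent pixel if $n$ is odd. The smallest
eigenvalue of $\Sigma$ is $\lambda$.

\begin{result}\label{res:toy}{\rm
For $n\geq2$ and $0<\lambda\leq1$, the paired model has an estimator with
$\mse\leq C\,r_n(\lambda)^2+e^{-cn}$ for all $\phi\in\Theta$.}
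\end{result}

\pf For $\lambda\geq n^{-2}$ use $\ML$. Otherwise let $j$ index the lowest unstarred pixel and put
$W=U_j+a_\phi$. Then $\Pr(|W|>x)\leq e^{-cnx}$ for $x\leq1$, and $\xi_j$ is $N(0,1)$ and independent
of $W$. Define
\[
F_1(\psi,w)=\psi w^2-\ell_\psi,\qquad F_2(\psi,w)=f_\psi\big((1-\lambda)(a_\psi-w)\big).
\]
We have $Y_j=F_1(\phi,W)$ and $Y_j^*=F_2(\phi,W)+\zeta$, with
$|\zeta|\leq C\sqrt\lambda\,(1+\xi_j^2)$ if $|W|\leq1$. For a small constant $w_0\leq1$, let
$(\phih,\widehat w)$ minimize $|F_2-Y_j^*|$ over the points of $\Theta\times[-w_0,w_0]$ with
$F_1=Y_j$. If there are none, let $\phih$ be any point of $\Theta$.

Suppose $|W|\leq w_0$. On the rectangle, $\partial_\psi F_1\geq c$, $|\partial_wF_2|\geq1/2$ and
$|\partial_\psi F_2|\leq C$. Therefore
\[
|\phih-\phi|\leq C\,|\widehat w^2-W^2|,\qquad
\tfrac12\,|\widehat w-W|\leq2|\zeta|+C\,|\phih-\phi|\leq2|\zeta|+Cw_0\,|\widehat w-W|.
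\]
For $w_0$ small this gives $|\widehat w-W|\leq8|\zeta|$, and then
$|\phih-\phi|\leq C|\zeta|\,(|W|+|\zeta|)$. Hence
$\mse\leq C(\lambda n^{-2}+\lambda^2)+\Pr(|W|>w_0)$. \done

\section{The general case}\label{sec:gen}
\subsection{A lower bound for every covariance matrix}
No other pattern of correlations does better than the pairs.

\begin{result}\label{res:lower}{\rm
There is $c_0>0$, depending only on $\Theta$, with the following property. Let $\Sigma$ be any
$n\times n$ correlation matrix with smallest eigenvalue $\lambda>0$, and let $\phi$ be uniform on
$\Theta$. Then every estimator, randomized or not, satisfies
\[
\Pr\big(\,|\phih-\phi|>c_0\,r_n(\lambda)\,\big)\geq1/2 .
\]}
\end{result}

\pf Write $r=r_n(\lambda)$. We first show that $\TV(\Pc_\phi,\Pc_\psi)\leq1/4$ whenever
$\delta=|\phi-\psi|\leq c_1r$, for a small constant $c_1$. Put $\eta=1/(8n)$, $w=u+a_\phi$,
$\bar w=\max(|w|,\eta)$ and
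\[
T(u)=-a_\psi+w\,\Big(\frac\phi\psi+\frac{\ell_\psi-\ell_\phi}{\psi\,\bar w^2}\Big)^{1/2}=u+h(u).
\]
Since $\delta\leq64c_1\eta^2$, the radicand is close to one. Direct calculation gives
\[
|h|\leq C\delta\,(1+|w|+\bar w^{-1}),\qquad |h'|\leq C\delta\,(1+\bar w^{-2})\leq1/2 .
\]
So $T$ is an increasing bijection, $\Ex\,h(U_i)^2\leq C\delta^2/\eta$ and
$\Ex\,h'(U_i)^2\leq C\delta^2/\eta^3$. Moreover $f_\psi(T(u))=f_\phi(u)$ for $|w|\geq\eta$. Applying
$T$ to each coordinate, we have $f_\psi(T(U))=f_\phi(U)$ except with probability at most $n\eta=1/8$.

Gaussian integration by parts gives $\Ex\,h(U_i)(\Sigma^{-1}U)_i=\Ex\,h'(U_i)$. By a change of
variables, the Kullback--Leibler divergence of the law of $T(U)$ from that of $U$ is therefore
\[
\tfrac12\,\Ex\,h(U)^t\Sigma^{-1}h(U)+\sum_i\Ex\big[h'(U_i)-\log(1+h'(U_i))\big]
\leq Cn\delta^2\Big(\frac1{\lambda\eta}+\frac1{\eta^3}\Big)\leq\frac{C\delta^2}{r^2}.
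\]
For $c_1$ small, Pinsker's inequality puts these laws within distance $1/8$. This proves the claim.

Now divide $\Theta$ into intervals $J$ of length between $c_1r/2$ and $c_1r$, and fix $\psi\in J$.
Then
\[
\int_J\Pc_\phi\big(|\phih-\phi|\leq c_0r\big)\,d\phi
\leq\frac{|J|}4+\int_J\Pc_\psi\big(|\phih-\phi|\leq c_0r\big)\,d\phi\leq\frac{|J|}4+2c_0r .
\]
For $c_0=c_1/16$ this is at most $|J|/2$. \done

\subsection{Matrices for which the extreme pixel is hard to beat}\label{sec:hard}
From here until Section \ref{sec:small}, and in the Appendix, $n$ is large. Let $q=q_n$ be integers,
computable in time polynomial in $n$, with
\[
q\geq n,\qquad \log q=o(\sqrt n).
\]

\noindent{\bf Hypothesis LWE$(q)$.} Let $d=\lfloor\sqrt n\rfloor$. Let $A\in\Z_q^{d\times n}$ and
$z\in\Z_q^d$ be uniform, and let $e$ have $n$ independent $N(0,d)$ entries, rounded to integers. For
every randomized polynomial-time algorithm, the probabilities of accepting $(A,b)$ when
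$b=A^tz+e \bmod q$ and when $b$ is uniform and independent of $A$ differ by less than any power of
$1/n$, for large $n$.\medskip

For prime $q$ of polynomial size this is the problem of Regev \cite{regev}. He showed that solving it
gives quantum algorithms that approximate worst-case lattice problems within polynomial factors.
Replacing one vector at a time extends the hypothesis to polynomially many vectors $b$, with a common
$A$ and independent $z,e$.

A {\it polynomial-time estimator} is a randomized algorithm with input $(\Sigma,Y)$ and running time
polynomial in $n$. Real inputs to an algorithm are rounded at random, without bias, to a polynomial
number of binary places of its choice.

Our field is white noise with $m=\lfloor\beta n/\log n\rfloor$ random modes suppressed. The small
rational constant $\beta=\beta(\Theta)$ is fixed in Result \ref{res:hide}. Let $P$ be the orthogonal
projection onto a uniformly random subspace of dimension $m$, and let $Q=I-P$. For $0<\eps\leq1/n$
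put
\[
S_\eps=\kappa\,(Q+\eps^2P),\qquad \kappa=\frac n{n-m+\eps^2m}.
\]
The diagonal needs a small correction, since
$y_i=1-(S_\eps)_{ii}=\kappa(1-\eps^2)(P_{ii}-m/n)$ is not zero. Call $P$ {\it good} if
$\sum_i(P_{ii}-m/n)^2\leq\sqrt{m/n}$ and the leading block of $P$ of size $\lfloor n/2\rfloor$ has
operator norm at most $2/3$.

The probability that $P$ is good tends to one. Indeed, $P_{ii}$ has a beta distribution with mean
$m/n$ and variance at most $2m/n^2$, so Markov's inequality gives the first condition. For the
second, write $P=G^t(GG^t)^{-1}G$ with $G$ a standard Gaussian $m\times n$ matrix. With probability
tending to one, the singular values of $G$ are $(1+o(1))\sqrt n$, and those of its left half are
$(1+o(1))\sqrt{n/2}$ \cite[Thm.~II.13]{ds}. The block then has norm $1/2+o(1)$.

If $P$ is good, then $Q\circ Q=I-2\,{\rm diag}(P_{ii})+P\circ P\succeq I/2$. So the solution of
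$(Q\circ Q)x=y$ has $|x|\leq C(m/n)^{1/4}=o(1)$. Define
\[
\Sigma_\eps=S_\eps+Q\,{\rm diag}(x)\,Q,
\]
and put $\Sigma_\eps=I$ if $P$ is not good. This is a correlation matrix. For good $P$ it has $m$
eigenvalues $\kappa\eps^2$, and the others are $1+o(1)$. The eigenvalues $\alpha_i$ of
$S_\eps^{-1/2}\Sigma_\eps S_\eps^{-1/2}-I$ satisfy $\sum\alpha_i^2\leq|x|^2$. Hence, uniformly over
good $P$,
\begin{equation}\label{eq:chi}
\chi^2\big(N(0,\Sigma_\eps)\,\|\,N(0,S_\eps)\big)=\prod_i(1-\alpha_i^2)^{-1/2}-1=o(1).
\end{equation}

Each preimage $v$ of $Y$ enters the likelihood with a factor $\exp(-|Pv|^2/2\kappa\eps^2)$. This
suggests a least squares estimate. Minimize $|Pv|$ over all pairs $(\psi,v)$ with $\psi\in\Theta$ and
$f_\psi(v)=Y$, and let $\LS$ be the smallest minimizing $\psi$.

\begin{result}\label{res:main}{\rm
Let $\Sigma=\Sigma_{1/q}$, whose eigenvalues lie in $[q^{-2},2]$. Each of the following statements
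holds with probability tending to one over $P$. The constants do not depend on the sequence $q$.

(a) $\mse(\ML)\leq Cn^{-4}$ for all $\phi\in\Theta$.

(b) $\mse(\LS)\leq n^Cq^{-2}$ for all $\phi\in\Theta$.

(c) Assume LWE$(q)$, and fix any polynomial-time estimator $\phih$ before $P$ is drawn. For $\phi$
uniform on $\Theta$,
\[
\Pr\big(\,|\phih-\phi|>c_0n^{-2}\ \big|\ P\,\big)\geq1/3 .
\]
In particular its average MSE is at least $c_0^2n^{-4}/3$.}
\end{result}

Given $k>4$, take for $q$ the least prime above a sufficiently large power of $n$. Then (b) gives an
MSE below $n^{-k}$, while (a) and (c) put the polynomial-time optimum at $n^{-4}$. If LWE$(q)$ holds
for $q=2^{\lfloor n^{1/3}\rfloor}$, the gap is between $\exp(-n^{1/3})$ and $n^{-4}$. Poor
conditioning alone does not cause this, since the estimator of Section \ref{sec:toy} needs only one
pair of pixels.\medskip

\noindent{\em Proof of} (a): Let $\eps=1/q$ and let $P$ be good. Since $\Sigma\succeq(1-|x|)Q$, the
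first $n'=\lfloor n/2\rfloor$ coordinates of $U$ have covariance at least $I/4$. Write them as
$U'+\xi/2$, where $\xi$ is standard Gaussian and independent of $U'$, and $U'$ has covariance at most
$2I$. Except with probability $e^{-cn}$ we have $|U'|^2\leq4n'$, and then half of the $U_i'$ lie in
$[-3,3]$. Conditioning on $U'$ shows that, for intervals $J$ in a fixed bounded set,
\begin{equation}\label{eq:hit}
\Pr(\mbox{no $U_i$ lies in $J$})\leq2e^{-cn|J|}.
\end{equation}
Insert this in \eqref{eq:ml}. \done

\noindent{\em Proof of} (b): Put $\delta=n\,4^{n/m}\eps\leq n^C\eps$ and
\[
V(U)=\{v:\ f_\psi(v)=f_\phi(U)\mbox{ for some $\phi,\psi\in\Theta$ with }|\phi-\psi|\geq\delta\}.
\]
Whatever the true parameter, an error of $\delta$ or more requires $|Pv|\leq|PU|$ for some
$v\in V(U)$. Call $U$ {\it typical} if $|U|\leq n$ and each of $[1,2]$, $[3,4]$, $[5,6]$ contains a
coordinate of $U$. For good $P$, by \eqref{eq:hit} and chi-square tail bounds, $U$ is typical and
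$|PU|\leq\eps\sqrt n$ except with probability $e^{-cn}$. It remains to bound the probability of
\[
E=\{U\mbox{ is typical and }|Pv|\leq\eps\sqrt n\mbox{ for some }v\in V(U)\}.
\]

Let $U$ be typical. Every $v\in V(U)$ is at distance at least $c\delta$ from the line $\R U$. To see
this, suppose $|v-tU|=\rho\leq1$. The polynomial $p(u)=f_\psi(tu)-f_\phi(u)$ has degree at most two,
and $|p|\leq C\rho$ at the three coordinates in the definition of typical. By interpolation,
$\delta\leq|\phi-\psi|=|p(0)|\leq C\rho$.

Next, $v_i=-a_\psi\pm\big((f_\phi(U_i)+\ell_\psi)/\psi\big)^{1/2}$, and the radicand is
$Cn^2$-Lipschitz in $(\phi,\psi)$. Divide $\Theta^2$ into squares of side at most $\eps^2n^{-4}$. Two
vectors with the same square and the same signs are within distance $\eps$. Thus $V(U)$ contains an
$\eps$-net of itself with at most $2^ne^{o(n)}$ points. On $E$, one of them has
$|Pv|\leq2\eps\sqrt n$.

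Suppose for the moment that $P$ is uniform and $U\sim N(0,S_\eps)$. The law of $(U,P)$ is rotation
invariant. So, given $U$, the intersection of the range of $P$ with $U^\perp$ is a uniform subspace
of $U^\perp$ of dimension $m-1$. Its projection $\Pi$ satisfies $|\Pi v|\leq|Pv|$. The projection of
a unit vector of $\R^N$ onto a uniform subspace of dimension $l<N$ has squared length at most $tl/N$
with probability at most $(et)^{l/2}$, for $t<1$ \cite[Lemma 2.2]{dg}. Each net point therefore has
$|Pv|\leq2\eps\sqrt n$ with probability at most
\[
\Big(\frac{C\eps^2n^2}{m\delta^2}\Big)^{(m-1)/2}\leq4^{-n(m-1)/m}\leq3^{-n}.
\]
Hence $\Pr(E)\leq e^{-cn}$. By Markov's inequality, the same bound with a smaller $c$ holds
conditionally on $P$, for all $P$ outside a set of probability $o(1)$. By \eqref{eq:chi} and the
Cauchy--Schwarz inequality, it passes to $U\sim N(0,\Sigma_\eps)$. The MSE is thus at most
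$\delta^2+e^{-cn}\leq n^Cq^{-2}$. \done

\noindent{\em Proof of} (c): Put $\eps_0=1/n$ and $\eps_1=1/q$. For $k=0,1$, let $\Dc_k$ be the law
of $(\phi,P,Y)$ when $\phi$ and $P$ are independent and uniform and $U\sim N(0,\Sigma_{\eps_k})$. The
{\it advantage} of a test is its acceptance probability under $\Dc_1$ minus that under $\Dc_0$.
Result \ref{res:ind} in the Appendix shows that every polynomial-time test has advantage $o(1)$.

Let $\Tc=1$ if $|\phih(\Sigma_{\eps_1},Y)-\phi|>c_0n^{-2}$, and $\Tc=0$ otherwise. The smallest
eigenvalue of $\Sigma_{\eps_0}$ is at least $n^{-2}$. So Result \ref{res:lower} gives
$\Dc_0(\Tc=1\,|\,P)\geq1/2$ for every $P$. It suffices to show that
\[
\Gamma(P)=\Dc_1(\Tc=1\,|\,P)-\Dc_0(\Tc=1\,|\,P)
\]
tends to zero in probability. Consider a second test. It draws a fair bit $k'$ and simulates
$(\phi',Y')$ from $\Dc_{k'}(\,\cdot\,|\,P)$. It returns $\Tc(\phi,P,Y)$ if $\Tc(\phi',P,Y')=k'$, and
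$1-\Tc(\phi,P,Y)$ otherwise. The first case has conditional probability $(1+\Gamma)/2$, so the
advantage of this test is $\Ex\,\Gamma^2$. Hence $\Ex\,\Gamma^2\to0$. \done

\subsection{Detection of small $\phi$}\label{sec:small}
Near the origin one preimage dominates, and there is an answer for each individual $\Sigma$. Let
$H(y)=(y_i^2-1)_i$ and
\[
B(y)=H(y)^t\Sigma^{-1}y-2\sum_iy_i,\qquad
\tau={\rm tr}\big(\Sigma^{-1}(\Sigma\circ\Sigma)\big),\qquad \Fc=4n+2\tau .
\]
The formal score $B$ is the bispectrum statistic of \cite{babich,csz}, and $\Fc$ is the formal Fisher
information at $\phi=0$.

\begin{result}\label{res:small}{\rm
Let $\Sigma$ be any nonsingular correlation matrix, let $\phi\neq0$ be real, and put
$\mu=|\phi|\sqrt\Fc$. Then $\Fc\geq6n$, with equality for $\Sigma=I$, and
$\TV(\Pc_\phi,\Pc_0)\leq5\mu$. Conversely, for all $t>0$,
\[
\Pc_0\big(|B|>t\sqrt\Fc\,\big)\leq t^{-2},\qquad
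\Pc_\phi\big(|B|\leq t\sqrt\Fc\,\big)\leq C\,(t/\mu)^{1/6},
\]
where $C$ is an absolute constant.}
\end{result}

\pf Fiedler's inequality $\Sigma\circ\Sigma^{-1}\succeq I$ \cite{fiedler} gives
$\tau={\rm tr}((\Sigma\circ\Sigma^{-1})\Sigma)\geq n$. Integration by parts gives
$\Ex\,B(U)g(U)=\Ex\,H(U)^t\nabla g(U)$ for polynomials $g$. Since $H(U)$ has covariance
$2\,\Sigma\circ\Sigma$,
\[
\Ex\,B(U)^2=\Ex\,H^t\Sigma^{-1}H+2\sum_i\Ex\,(U_i^3-U_i)(\Sigma^{-1}U)_i=2\tau+4n .
\]
This proves the bound under $\Pc_0$. Wick's formula gives
$\Ex\,Y_i^2Y_j=\phi\,(4\Sigma_{ij}+2\Sigma_{ij}^2)+8\phi^3\Sigma_{ij}^2$, so
$|\Ex\,B(Y)|=|\phi\Fc+8\phi^3\tau|\geq\mu\sqrt\Fc$. Now $B(Y)$ is a polynomial of degree at most six
in $U$. Every such nonzero polynomial $p$ satisfies
$\Pr(|p|\leq\alpha(\Ex\,p^2)^{1/2})\leq C\alpha^{1/6}$ in all dimensions \cite[Thm.~8]{cw}. This
proves the bound under $\Pc_\phi$.

For the distance we may assume $\mu\leq1$. The map $f_\phi$ is injective on
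$D=\{u:\max_i|\phi u_i|\leq1/4\}$, and $\Pr(U\notin D)\leq16n\phi^2\leq3\mu^2$. Let $\gamma$ be the
density of $U$, and define $\Lambda$ on $D$ by
$e^{\Lambda(u)}\gamma(u)=\gamma(f_\phi(u))\prod_i(1+2\phi u_i)$. Then
\[
|\Lambda|\leq|\phi B|+\tfrac12\phi^2H^t\Sigma^{-1}H+4\phi^2|u|^2,
\qquad\mbox{so}\qquad \Ex\,|\Lambda|I_D\leq\mu+\mu^2 .
\]
For any Borel set $E$, a change of variables and $e^\Lambda\geq1-|\Lambda|$ give
\[
\Pc_0(E)\geq\Ex\,\big[I_D(U)\,I_E(f_\phi(U))\,e^{\Lambda(U)}\big]\geq\Pc_\phi(E)-\mu-4\mu^2 .
\]
\done

This also limits the shrinkage procedures of \cite{ten}. Since
$(x-\phi)^2+(x+\phi)^2\geq2\phi^2$, the mean of the MSEs of any estimator at $\phi$ and $-\phi$ is at
least $\phi^2\,(1-\TV(\Pc_\phi,\Pc_{-\phi}))\geq\phi^2(1-10\mu)$. For $|\phi|\ll\Fc^{-1/2}$, nothing
improves appreciably on the zero estimator for both signs.

\section{Summary}
For $\phi$ in a fixed closed subinterval of $(0,1/2)$, correlations can lower the order $n^{-4}$ of
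the average MSE only if $\Sigma$ has eigenvalues much smaller than $n^{-2}$. Even then they cannot
lower it below $\lambda n^{-2}$. For paired pixels this gain is easy to collect. For white noise with
randomly suppressed modes a large gain is also present, but if LWE is hard, polynomial-time
estimators get at most a constant factor of it. In that sense Tenorio's estimate loses nothing by
ignoring the covariance matrix.

The hard matrices are not covariances of isotropic skies. Moreover, a fixed interval $\Theta$
describes maps in which many pixels pass the vertex of the parabola, which does not happen at the
observed level of non-Gaussianity. Result \ref{res:small} addresses the small values. It shows that
the CR calculation gives the right order of the detection threshold for every nonsingular covariance
with constant diagonal, although its regularity conditions fail. We have not treated instrumental
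noise, transfer functions or higher order terms.

\appendix
\section{Proof that $\Dc_0$ and $\Dc_1$ cannot be told apart}
We first generate $U$, and then the suppressed modes one at a time. Under LWE$(q)$, all but one of the
modes can be replaced by vectors that say little about which preimage of $Y$ is the true one. The
remaining mode then reveals almost nothing about $\eps$. Let
\[
\nu_{u,\eps}=N\big(0,\ I-(1-\eps^2)\,uu^t/|u|^2\big).
\]

\begin{result}\label{res:swap}{\rm
Let $\phi$ be uniform on $\Theta$, $U\sim N(0,I)$ and $Y=f_\phi(U)$. Given these, draw $m$
independent vectors from $\nu_{U,\eps_k}$, and let $P$ project onto their span. Then the law of
$(\phi,P,Y)$ is within $o(1)$ of $\Dc_k$ in total variation.}
\end{result}

\pf Write $\eps=\eps_k$. By \eqref{eq:chi} we may replace $\Sigma_\eps$ by $S_\eps$ in $\Dc_k$. Both
laws of $(U,P)$ are then rotation invariant. So it suffices to compare the laws of $(|U|^2,R)$, where
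$R=|PU|^2/|QU|^2$.

In the model with $S_\eps$ we have $U=\sqrt\kappa\,(QZ+\eps PZ)$ with $Z$ standard Gaussian. Thus $R$
has the law of $\eps^2\chi^2_m/\chi^2_{n-m}$, with independent chi-squares. Also
$|U|^2=\varrho\,|Z|^2$, where
\[
\varrho=\kappa\,\big(1-(1-\eps^2)\,|PZ|^2/|Z|^2\big)
\]
is a function of $R$, and $R$ is independent of $|Z|$. The variable $\varrho$ has mean one and
variance at most $Cm/n^2$.

In the new model, rotate $U$ onto the first axis. The $m$ vectors form a matrix $(\eps\xi,\,G')$,
where $\xi\in\R^m$ and $G'\in\R^{m\times(n-1)}$ are independent and standard Gaussian. The
Sherman--Morrison formula gives $R=\eps^2\xi^t(G'G'^t)^{-1}\xi$. By the distribution of Hotelling's
statistic, this again has the law of $\eps^2\chi_m^2/\chi^2_{n-m}$. It is independent of
$|U|^2\sim\chi_n^2$. By Pinsker's inequality, the distance between the two models is
$\Ex\,\TV(\varrho\chi^2_n,\chi_n^2)\leq C\sqrt n\,\Ex|\varrho-1|\leq C\sqrt{m/n}$. \done

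From now on $U\sim N(0,I)$. Write $U_i+a_\phi=s_iw_i$ with $w_i\geq0$ and $s_i=\pm1$. The information
$\Xc=(\phi,Y,U_1)$ determines $w$, and leaves only $s_2,\ldots,s_n$ unknown. It also determines the
event
\[
\Omega=\{\,\min_iw_i\geq n^{-4},\ \ |U_1|\geq n^{-3},\ \ |w|\leq n/2\,\}.
\]
We have $\Pr(\Omega)=1-O(n^{-3})$, and $|U|\leq n$ on $\Omega$.\medskip

\noindent{\bf The sampler.} Its input is $\phi$, $U$, a value $\eps\in\{\eps_0,\eps_1\}$, and $n^5$
vectors $b\in\{0,\ldots,q-1\}^n$. Put $\Delta=n^{-13}$ and $\omega=\eps n^{-3}$. Draw
$\zeta\sim N(0,1)$ and set $t=\eps|U|\zeta$. For each $b$ in turn, draw fresh independent
$\xi_i\sim N(0,1)$ and $\eta_i$ uniform on $[0,1)$, and propose
\[
g_i=\frac\Delta{w_i}\Big(\Big\lfloor\frac{w_i\xi_i}\Delta\Big\rfloor+\frac{b_i+\eta_i}q\Big)\quad(i\geq2),
\qquad g_1=\frac1{U_1}\Big(t-\sum_{i\geq2}g_iU_i\Big).
\]
Accept with probability $e^{-g_1^2/2}$, using a fresh uniform variable. Return the first accepted
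vector, with $g_1$ replaced by $\omega(\lfloor g_1/\omega\rfloor+\eta_1)$. Return zero instead if
$\Omega$ fails, if $|\zeta|>n$, if nothing is accepted, or if the accepted vector has $|g_1|>n$.

\begin{result}\label{res:real}{\rm
If the vectors $b$ are independent and uniform, then for every $(\phi,U)$ in $\Omega$ the law of the
output is within $O(n^{-3})$ of $\nu_{U,\eps}$.}
\end{result}

\pf Averaging a normal density of standard deviation $v$ over cells of length $h$ changes it by at
most $h/v$ in total variation. Since $(b_i+\eta_i)/q$ is uniform on $[0,1)$, all proposed $g_i$ with
$i\geq2$ can be replaced by independent $N(0,1)$ variables, at total cost
$n^5\cdot n\cdot\Delta n^4=n^{-3}$.

An accepted vector is then standard Gaussian conditioned on $g^tU=t$. Averaging this law over $t$
gives $\nu_{U,\eps}$. When $|\zeta|\leq n$, each proposal is accepted with probability
\[
\frac{|U_1|}{|U|}\,e^{-t^2/2|U|^2}\geq n^{-4}e^{-1/2}.
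\]
So a zero output has exponentially small probability. Finally, $\nu_{U,\eps}$ has covariance at least
$\eps^2I$, so the conditional standard deviation of $g_1$ given the other coordinates is at least
$\eps$. The last replacement costs at most $\omega/\eps=n^{-3}$. \done

\begin{result}\label{res:hide}{\rm
The following holds if $\beta=\beta(\Theta)$ is small enough. Run the sampler $m-1$ times, with
prescribed values of $\eps$, on vectors $b=A^tz+e\bmod q$ with a common $A$ and independent $z,e$.
Call the list of outputs $W$. Let $g^*$ be a further vector, drawn directly from $\nu_{U,\eps_k}$.
Then the laws of $(\phi,Y,W,g^*)$ for $k=0$ and $k=1$ are within $O(n^{-2})$.}
\end{result}

\pf Let $\Rc$ consist of $A$, all the $z$ and $e$, and all the random variables drawn by the
samplers. It is independent of $(\phi,U)$. Except with probability $e^{-n}$, all entries of all the
$e$ are at most $n$ in absolute value.

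{\em The list takes few values.} Fix such an $\Rc$, and fix $\Xc$, so that $W$ is a function of the
signs. Off $\Omega$ it is constant. On $\Omega$, fix also the value of
$h=\sum_{i\geq2}s_iA_i\in\Z_q^d$, where $A_i$ is column $i$ of $A$. For a given proposal, the $g_i$
with $i\geq2$ do not depend on the signs, and
\[
\sum_{i\geq2}g_iU_i\ \in\ -a_\phi\sum_{i\geq2}g_i+\frac\Delta q\,z^th
+\frac\Delta q\sum_{i\geq2}s_i(e_i+\eta_i)+\Delta\Z .
\]
The third term is at most $1/q\leq\eps$ in absolute value. For a nonzero output, $|t|\leq\eps n^2$
and $|U_1g_1|\leq n^2$. Thus $U_1g_1$ lies within $2\eps n^2$ of one of $Cn^{15}$ fixed points. Since
$|U_1|\geq n^{-3}$, the integer $\lfloor g_1/\omega\rfloor$ has at most $Cn^{23}$ possible values.
This integer and the index of the accepted proposal determine the output, so each run has at most
$n^{29}$ possible outputs. Letting $h$ vary, $W$ takes at most
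\[
M=q^d\,n^{29m}\leq e^{29\beta n+o(n)}
\]
values.

{\em The direction of $U$ remains uncertain.} First let $U'$ be a conditionally independent copy of
$U$ given $\Xc$, and put $\rho=U^tU'/(|U|\,|U'|)$. Given $\phi$, the pairs $(U_i,U_i')$ are
independent and have standard normal marginals. For $i\geq2$,
\[
0\leq\Ex\,U_iU_i'=1-\Ex\,{\rm Var}(U_i\,|\,w_i)=1-\Ex\,\frac{w_i^2}{\cosh^2(a_\phi w_i)}\leq1-c .
\]
Bernstein's inequality, applied to $U^tU'$, $|U|^2$ and $|U'|^2$, gives
$\Pr(|\rho|>1-c_2)\leq e^{-c_3n}$, where $c_2,c_3>0$ depend only on $\Theta$.

Now let $U'$ instead be a conditionally independent copy given $(\Xc,\Rc,W)$. Given $(\Xc,\Rc)$, the
values of $W$ divide the sign vectors into at most $M$ cells. On a cell of probability $p$, the new
law of $(U,U')$ has density $1/p$ with respect to the old one. The cells with $p<e^{-c_3n/2}$ have
total mass at most $Me^{-c_3n/2}$. Choose $\beta$ with $29\beta\leq c_3/4$. Then, for the new copy,
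\begin{equation}\label{eq:rho}
\Pr(|\rho|>1-c_2)\leq(M+1)\,e^{-c_3n/2}+e^{-n}\leq e^{-cn}.
\end{equation}

{\em The last vector hides $k$.} Given $(\Xc,\Rc,W)$, the density of $g^*$ is the mixture
$\bar\nu_k=\Ex\,(\nu_{U,\eps_k}\,|\,\Xc,\Rc,W)$. Let $\gamma$ be the $N(0,I)$ density and
$\theta_k=1-\eps_k^2$. A Gaussian integral gives
$\int\nu_{U,\eps_j}\nu_{U',\eps_k}/\gamma=(1-\theta_j\theta_k\rho^2)^{-1/2}$. Expanding in powers of
$\rho$,
\[
\Ex\int\frac{(\bar\nu_1-\bar\nu_0)^2}\gamma
=\Ex\sum_{l\geq1}\binom{2l}{l}4^{-l}\rho^{2l}\,(\theta_1^l-\theta_0^l)^2 .
\]
We have $0\leq\theta_1^l-\theta_0^l\leq\min(l\,n^{-2},\theta_1^l)$. So the sum is at most $Cn^{-4}$
when $|\rho|\leq1-c_2$, and is always at most $(1-\theta_1^2)^{-1/2}\leq q$. By \eqref{eq:rho} its
expectation is $O(n^{-4})$. The Cauchy--Schwarz inequality gives
$\Ex\,\TV(\bar\nu_1,\bar\nu_0)=O(n^{-2})$. \done

\begin{result}\label{res:ind}{\rm
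Under LWE$(q)$, every polynomial-time test between $\Dc_0$ and $\Dc_1$ has advantage $o(1)$.}
\end{result}

\pf By Result \ref{res:swap} it suffices to consider a test $\Tc$ that receives $\phi$, $Y$ and the
$m$ vectors. Let $p_j$ be its acceptance probability when the first $j$ vectors come from
$\nu_{U,\eps_1}$ and the others from $\nu_{U,\eps_0}$. We must show that $p_m-p_0\to0$.

Consider the following algorithm, whose input is $(m-1)n^5$ vectors $b$. It draws $\phi$, $U$, a
uniform $j\in\{1,\ldots,m\}$ and a fair bit $k$. It produces the vectors before position $j$ with the
sampler and $\eps_1$, and those after position $j$ with the sampler and $\eps_0$. It draws vector $j$
directly from $\nu_{U,\eps_k}$. It accepts if $\Tc$ returns $k$.

If the $b$ are uniform, Result \ref{res:real} shows that the acceptance probability is
\[
\frac12+\frac1{2m}\sum_{j=1}^m(p_j-p_{j-1})+O(n^{-2})=\frac12+\frac{p_m-p_0}{2m}+O(n^{-2}).
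\]
If they have the form $A^tz+e$, Result \ref{res:hide} shows that it is $1/2+O(n^{-2})$. By LWE$(q)$
the two probabilities differ by $o(n^{-2})$. Therefore $|p_m-p_0|=O(m/n^2)$. \done

\noindent{\bf Remark:} These algorithms need only polynomial precision. Random rounding makes the
output law of a test or estimator Lipschitz in its real inputs, with constant $2^{{\rm poly}(n)}$.
The discontinuous steps of the sampler are floors and comparisons. Each is applied to a quantity with
density at most $2^{{\rm poly}(n)}$; for $g_1$ this holds because it is affine in $\zeta$, with slope
at least $\eps$ in absolute value. So the acceptance probabilities in the last proof can be
reproduced to within $2^{-n}$. The passage from the $m$ vectors to $P$ and $\Sigma_\eps$ has to be
accurate only with probability $1-o(1)$ under the two laws of Result \ref{res:swap}. Under those
laws, with probability $1-o(1)$, the Gram matrix of the vectors is well conditioned and $P$ meets
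both conditions for being good with room to spare.

\end{document}
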